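\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\ab}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\kb}{{\boldsymbol k}}
\newcommand{\ub}{{\boldsymbol u}}
\newcommand{\vb}{{\boldsymbol v}}
\newcommand{\wb}{{\boldsymbol w}}
\newcommand{\xb}{{\boldsymbol x}}
\newcommand{\yb}{{\boldsymbol y}}
\newcommand{\mI}{\mathtt{I}}
\newcommand{\Am}{\mathtt{A}}
\newcommand{\Bm}{\mathtt{B}}
\newcommand{\Hm}{\mathtt{H}}
\newcommand{\one}{\underline{\mathbf 1}}

\begin{document}

\title{A Short Proof of the Enumeration Theorem for Uniquely Decodable
One-to-One Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a uniquely decodable one-to-one code (UDOOC), codewords are separated by a
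fixed binary \emph{unique word} (UW). The enumeration theorem of Liu, Lu and
Chen has two parts. It expresses the generating function of the words avoiding
the UW through the self-overlaps of the UW, and it identifies the denominator
with a determinant of order $2^{L-1}$, where $L$ is the UW length. For every
binary UW with $L\ge2$, we derive both parts from one identity relating a word
to its two one-bit extensions. The identity is a polynomial form of the known
gambling-team argument. Summing it gives the generating function, and reading
it as a column operation gives the determinant. No cluster expansion, rank
estimate, invariant subspace or matrix inverse is needed. For the same UWs, we
then recover the number of codewords, the existence of the growth rate, the UWs
of largest and smallest growth rate for each length, and the bounds on that
rate. These deductions use neither the Perron--Frobenius theorem nor
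Rouch\'e's theorem.
\end{abstract}

\section{Introduction}

A stream of variable-length codewords can be parsed if a reserved pattern is
written between neighboring codewords and never arises elsewhere. Liu, Lu and
Chen \cite{LLC} call the pattern a \emph{unique word} (UW) and the resulting
code a uniquely decodable one-to-one code (UDOOC). How well such a code
compresses depends on how many codewords of each length are available.

Throughout, words are binary, $\ell(\wb)$ is the length of $\wb$, and
$w_i^j=w_i\ldots w_j$, which is the null word if $j<i$. The UW is
$\kb=k_1\ldots k_L$ with $L\ge2$.\footnote{For $L=1$, Theorem~\ref{thm:main}
is trivial. There is one free word of each length, the digraph is a single
loop, $R=1$ and $h=1-z$.}

\begin{defn}\label{def:code}
A word is \emph{free} if it does not contain $\kb$ as a block of consecutive
bits. A non-null word $\yb$ is a \emph{codeword} if
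$k_2^L\,\yb\,k_1^{L-1}$ is free, that is, if $\kb$ occurs in $\kb\yb\kb$ only
at the two ends. The null word is a codeword by convention. The numbers of free
words and of codewords of length $n$ are $s_{\kb,n}$ and $c_{\kb,n}$,
respectively.
\end{defn}

The analysis in \cite{LLC} rests on its Theorem~1. That theorem writes
$\sum_n s_{\kb,n}z^n$ as an explicit rational function, and shows that the
denominator equals $\det(\mI-z\Am_\kb)$. Here $\Am_\kb$ records the allowed
transitions between words of length $L-1$. The smallest case already shows the
idea of our proof.

\begin{ex}
For $\kb=00$, the generating function is $(1+z)/(1-z-z^2)$, and
\[
\mI-z\Am_{00}=\begin{bmatrix}1&-z\\-z&1-z\end{bmatrix}.
\]
Add $1+z$ times the second column to the first. Both entries of the first
column become $1-z-z^2$. Once this factor is taken out, the remaining
determinant is $1$.
\end{ex}

In this paper we show that the same thing happens for every UW. We attach a
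polynomial $\varphi(\wb)$ to each word so that
$\varphi(\wb)-z\varphi(\wb0)-z\varphi(\wb1)$ takes the same value at all free
words $\wb$. This identity telescopes to the generating function, and it also
supplies the column operation. We then deduce the other two theorems of
\cite{LLC}, which concern growth rates. All proofs are self-contained, and the
references serve only for attribution.

The statements themselves have a longer history. The generating function goes
back to Solov'ev \cite{Sol} and to Guibas and Odlyzko \cite{GO81}, and also
follows from the cluster method of Goulden and Jackson \cite{GJ}. The
codewords of a fixed length are essentially Gilbert's prefix-synchronized codes
\cite{Gil}, which were enumerated in \cite{GO78}. The determinant formula
follows from a theorem of Lind \cite{Lind}; see also \cite{Ram,CMRW}. Versions
for Markov measures appear in \cite{CKD,ACT}.

The function $\varphi$ has two close precedents. Its recursion is the
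fair-game property in the gambling-team method of Li \cite{Li}, in the
discounted form that produces generating functions \cite{GL,Zaj}. Our
telescoping sum is that argument with the probability removed. Also, Cheriyath
and Agarwal \cite[Lemma~6.2]{CA} show in the irreducible case that a multiple
of $\varphi$, evaluated at the reciprocal of the Perron root, is an eigenvector
of $\Am_\kb$. What we add is that, with $z$ kept as a variable, the same
identity evaluates the whole determinant. The second part of the theorem
therefore needs no overlap calculation of its own.

Section~\ref{sec:2} sets up the digraph and proves the identity.
Section~\ref{sec:3} proves the enumeration theorem and its consequences.
Section~\ref{sec:4} compares the proof with earlier ones, and
Section~\ref{sec:5} concludes.

\section{Digraphs and Weights for UDOOCs}\label{sec:2}

\subsection{The Digraph of a UW}

The digraph $G_\kb$ has vertex set $V=\{0,1\}^{L-1}$. For each $\wb\in V$ and
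each bit $\beta$ with $\wb\beta\ne\kb$, it has an edge from $\wb$ to
$w_2^{L-1}\beta$. Its adjacency matrix is $\Am_\kb$. The condition
$\wb\beta\neq\kb$ excludes just one edge, which would have ended at the vertex
\[
\vb:=k_2^L .
\]

\subsection{The Weight of a Word}

We write $[P]$ for $1$ if the statement $P$ holds, and for $0$ otherwise.

\begin{defn}
The \emph{overlap function} of $\kb$ is $r(i)=[k_{i+1}^L=k_1^{L-i}]$ for
$0\le i<L$, and $r(i)=0$ for $i\ge L$. In particular, $r(0)=1$. Set
\[
R_\kb(z)=\sum_{i=0}^{L-1}r(i)z^i,\quad
h_\kb(z)=(1-2z)R_\kb(z)+z^L .
\]
We omit the subscript $\kb$ when it is clear. The \emph{weight} of a word $\wb$
is $\varphi(\wb)=R-p(\wb)$, where
\[
p(\wb)=\sum_{j=1}^{L}[\wb\text{ ends with }k_1^j]\,z^{L-j}.
\]
\end{defn}

If $\wb$ ends with $\kb$, the substitution $i=L-j$ gives $p(\wb)=R$. Deleting
the first bit of a length-$L$ word affects only the term $j=L$. Hence
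\begin{gather}
\varphi(\text{null})=R,\qquad \varphi(\vb)=1,\label{eq:values}\\
\varphi(\wb)=0\quad\text{if $\wb$ ends with $\kb$},\label{eq:zero}\\
\varphi(\wb\beta)=\varphi(w_2^{L-1}\beta)\quad
\text{if $\wb\in V$ and $\wb\beta\ne\kb$}.\label{eq:shift}
\end{gather}

\begin{lemma}\label{lem:key}
Every free word $\wb$ satisfies
\begin{equation}\label{eq:key}
\varphi(\wb)-z\varphi(\wb0)-z\varphi(\wb1)=h(z).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $1\le j\le L$. If $\wb$ ends with $k_1^{j-1}$, then exactly one of $\wb0$
and $\wb1$ ends with $k_1^j$. Otherwise neither does. Since $\wb$ ends with the
null word but not with $\kb$,
\begin{align*}
zp(\wb0)+zp(\wb1)&=\sum_{j=0}^{L-1}[\wb\text{ ends with }k_1^j]\,z^{L-j}\\
&=z^L+p(\wb).
\end{align*}
Substituting $p=R-\varphi$ gives \eqref{eq:key}.
\end{IEEEproof}

\section{Combinatorial Properties of UDOOCs}\label{sec:3}

\subsection{Enumeration of Free Words}

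We can now prove the main theorem, which is \cite[Theorem~1]{LLC}.

\begin{thm}\label{thm:main}
For every binary UW $\kb$ of length $L\ge2$,
\begin{equation}\label{eq:gf}
\sum_{n\ge0}s_{\kb,n}z^n=\frac{R_\kb(z)}{h_\kb(z)}
\end{equation}
and
\begin{equation}\label{eq:det}
\det(\mI-z\Am_\kb)=h_\kb(z).
\end{equation}
\end{thm}
\begin{IEEEproof}
Multiply \eqref{eq:key} by $z^{\ell(\wb)}$ and sum over all free $\wb$, as
formal power series. Each non-null free word is a one-bit extension of exactly
one free word, so its two terms cancel. An extension that is not free ends with
$\kb$ and has weight $0$. Only the null word remains. Thus
$R=h\sum_n s_{\kb,n}z^n$, which is \eqref{eq:gf}.

Every $\wb\in V$ is free. By \eqref{eq:zero} and \eqref{eq:shift}, the
equations \eqref{eq:key} for these words read
\[
(\mI-z\Am_\kb)\,\underline{\varphi}=h\,\one ,
\]
where $\underline{\varphi}=(\varphi(\wb))_{\wb\in V}$ and $\one$ is the all-one
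vector. To column $\vb$ of $\mI-z\Am_\kb$, add $\varphi(\wb)$ times column
$\wb$ for each $\wb\ne\vb$. Because $\varphi(\vb)=1$, that column becomes
$h\one$. Therefore
\begin{equation}\label{eq:factor}
\det(\mI-z\Am_\kb)=h\det\Bm ,
\end{equation}
where $\Bm$ is $\mI-z\Am_\kb$ with column $\vb$ replaced by $\one$.

We claim that $\Bm$ is nonsingular for every $z\in\mathbb C$. Consider a linear
relation among its columns. Let $\gamma$ be the coefficient of column $\vb$,
let $f(\wb)$ be that of column $\wb\ne\vb$, and put $f(\vb)=0$. Row $\wb$ of
the relation is
\begin{equation}\label{eq:kernel}
f(\wb)=zf(w_2^{L-1}0)+zf(w_2^{L-1}1)-\gamma .
\end{equation}
This holds for all $\wb\in V$, since the excluded edge would contribute
$zf(\vb)=0$. If $f$ depends only on the last $m\ge1$ bits of its argument, then
\eqref{eq:kernel} shows that it depends only on the last $m-1$. Descending from
$m=L-1$, we find that $f$ is constant. So $f=f(\vb)=0$, and then $\gamma=0$,
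which proves the claim.

The polynomial $\det\Bm$ has no complex zero and is therefore constant. Setting
$z=0$ in \eqref{eq:factor} shows that the constant is $1$.
\end{IEEEproof}

\subsection{Enumeration of Codewords}

Starting the telescoping sum at $\vb$ instead of the null word counts the
codewords.

\begin{cor}\label{cor:c}
For $n\ge1$, $c_{\kb,n}$ is the coefficient of $z^{n+L}$ in
$(2z-1)/h_\kb(z)$.
\end{cor}
\begin{IEEEproof}
Let $t_n$ count the words $\xb$ of length $n$ for which $\vb\xb$ is free.
Multiply \eqref{eq:key} for $\wb=\vb\xb$ by $z^{\ell(\xb)}$ and sum over all
such $\xb$. The same cancellation gives
\[
h\sum_{n\ge0}t_nz^n=\varphi(\vb)=1 .
\]
Now $2t_{n+L-1}-t_{n+L}$ counts the words $\xb$ of length $n+L$ for which $\kb$
occurs in $\vb\xb$ at the end and nowhere else. These are exactly the words
$\yb\kb$ with $\yb$ a codeword of length $n$.
\end{IEEEproof}

Multiplying the series by $h$ yields the recursion of
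\cite[Corollary~1]{LLC}: for $n>L$,\footnote{The recursion also holds at $n=L$
if $c_{\kb,0}$ is read as $2t_{L-1}-t_L$, the walk count used in its proof in
\cite{LLC}. With the convention $c_{\kb,0}=1$ it can fail there, as
$c_{00,0}=c_{00,1}=c_{00,2}=1$ shows.}
\begin{multline*}
c_{\kb,n}=2c_{\kb,n-1}-c_{\kb,n-L}\\
+\sum_{i=1}^{L-1}r(i)\,(2c_{\kb,n-i-1}-c_{\kb,n-i}).
\end{multline*}

\begin{ex}
For $\kb=010$, we have $R=1+z^2$ and $h=1-2z+z^2-z^3$. The vertices $00$, $01$,
$10$, $11$ have weights $1$, $1-z+z^2$, $1$, $1+z^2$. The coefficients of $1/h$
begin with $1,2,3,5,9,16,28,49$. Hence there are $1$, $2$, $4$ and $7$
codewords of lengths $1$, $2$, $3$ and $4$.
\end{ex}

\subsection{Growth Rates}

The polynomial $h_\kb$ is positive on $[0,\frac12]$, and
$h_\kb(1)=1-R_\kb(1)\le0$. It therefore has a least positive zero $\rho_\kb$,
and $\frac12<\rho_\kb\le1$. The next proposition contains
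\cite[Proposition~4]{LLC}, including the existence of the limits.

\begin{prop}\label{prop:growth}
For every binary UW $\kb$ of length $L\ge2$,
\[
g_\kb:=\lim_{n\to\infty}\frac{c_{\kb,n+1}}{c_{\kb,n}}
=\lim_{n\to\infty}\frac{s_{\kb,n+1}}{s_{\kb,n}}=\frac1{\rho_\kb}.
\]
\end{prop}
\begin{IEEEproof}
If $\kb$ is $01$ or $10$, then $R=1$ and $h=(1-z)^2$. In this case $\rho=1$ and
$s_{\kb,n}=c_{\kb,n}=n+1$, so the claim holds. Assume that $\kb$ is any other
UW. For $|z|<1$,
\[
\frac{h(z)}{1-z}=R(z)-\frac{zR(z)-z^L}{1-z}=1-\alpha(z),
\]
where $\alpha(z)=\sum_{n\ge1}\alpha_nz^n$ and
\[
\alpha_n=\sum_{i=1}^{n-1}r(i)+\bigl(1-r(n)-[n\ge L]\bigr).
\]
Since $r(n)=0$ for $n\ge L$, every $\alpha_n$ is nonnegative. If $R\ne1$, then
$\alpha_n\ge1$ for all $n\ge L$. If $R=1$, then $L\ge3$ and
$\alpha_1=\alpha_2=1$. In either case $\alpha_m,\alpha_{m+1}\ge1$ for some $m$.
Thus $\alpha$ exceeds $1$ somewhere in $(0,1)$, so $\rho<1$ and
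$\alpha(\rho)=1$.

Suppose that $h(z)=0$ and $|z|\le\rho$. Then
\[
\sum_{n\ge1}\alpha_n\bigl(\rho^n-\operatorname{Re}(z^n)\bigr)=0,
\]
and every term is nonnegative. Hence $z^m=\rho^m$ and $z^{m+1}=\rho^{m+1}$,
which forces $z=\rho$. This zero is simple, because
$h'(\rho)=-(1-\rho)\alpha'(\rho)<0$.

By partial fractions, for any real polynomial $P$ with $P(\rho)>0$, the
coefficient of $z^n$ in $P/h$ is asymptotic to
$-P(\rho)\rho^{-n-1}/h'(\rho)$. Apply this with $P=R$ in
Theorem~\ref{thm:main} and with $P=2z-1$ in Corollary~\ref{cor:c}.
\end{IEEEproof}

Theorems 2 and 3 of \cite{LLC} now follow by looking at $h_\kb$ on the real
line. The sign comparison in the next proof also appears in the proof of
\cite[Proposition~2.1]{CMRW}, where the ideas are credited to Eriksson
\cite{Eri}.

\begin{thm}\label{thm:ext}
Let $\ab=0\ldots00$ and $\bb=0\ldots01$ have length $L\ge2$. Then
$g_\bb\le g_\kb\le g_\ab$ for every binary UW $\kb$ of length $L$.
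\end{thm}
\begin{IEEEproof}
We have $R_\bb=1$ and $R_\ab=1+z+\cdots+z^{L-1}$. For real $z\ge\frac12$, it
follows that $R_\bb\le R_\kb\le R_\ab$ and so $h_\ab\le h_\kb\le h_\bb$. Thus
$h_\ab(\rho_\kb)\le0$ and $h_\kb(\rho_\bb)\le0$. Both polynomials equal $1$ at
$z=0$, so $\rho_\ab\le\rho_\kb\le\rho_\bb$.
\end{IEEEproof}

\begin{thm}
For every binary UW $\kb$ of length $L\ge2$,
\[
2-2^{-(L-2)}\le g_\kb\le 2-2^{-L}.
\]
\end{thm}
\begin{IEEEproof}
Multiplying $h_\kb(\rho_\kb)=0$ by $g_\kb^L$ gives
\[
(2-g_\kb)\sum_{i=0}^{L-1}r(i)\,g_\kb^{L-1-i}=1 .
\]
Since $1\le g_\kb<2$, the sum lies between $1$ and $2^L$. This proves the upper
bound.

The lower bound uses the same geometric sum as in \cite{LLC}. We have
$h_\bb=(1-z)(1-z-\cdots-z^{L-1})$. The second factor has exactly one positive
zero, which is at most $1$ and so equals $\rho_\bb$. By
Theorem~\ref{thm:ext} and $\rho_\bb>\frac12$,
\[
g_\kb\ge\rho_\bb^{-1}=\sum_{i=0}^{L-2}\rho_\bb^{\,i}\ge2-2^{-(L-2)} .
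\]
\end{IEEEproof}

\section{Comparison with Earlier Proofs}\label{sec:4}

We make four remarks on what the argument saves.

\begin{enumerate}
\item In \cite{LLC}, formula \eqref{eq:gf} is proved by inclusion--exclusion
over marked words, with one decomposition for marked words and another for
clusters. Formula \eqref{eq:det} then needs a second expression for the
generating function, the coprimality of $R$ and $h$, and the estimate
$\operatorname{rank}\Am_\kb^{L-1}\le L$. This takes two appendices. None of
these steps occurs above.

\item Lind's method, as presented in \cite[Sections~1--2]{Ram}, constructs an
invariant subspace with nilpotent quotient and finds a basis for it. It then
writes out the matrix in that basis and reduces its determinant. The method
covers more general shifts than ours. For Theorem~\ref{thm:main}, it must still
be combined with a proof of \eqref{eq:gf}.

\item The shortest route that we can assemble from known tools has two separate
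halves. The first derives the Guibas--Odlyzko equations $S+F=1+2zS$ and
$z^LS=RF$ \cite{GO81,FS}. Here $S$ enumerates the free words and $F$ the words
whose only occurrence of $\kb$ is at the end. The second applies the rank-one
perturbation formula (cf.\ \cite{ACT})
\[
\frac{\det(\mI-z\Am_\kb)}{\det(\mI-z\Hm)}
=1+z\bigl((\mI-z\Hm)^{-1}\bigr)_{\vb,\ub},
\]
where $\Hm$ is the de Bruijn matrix and $\ub=k_1^{L-1}$. One must then find
$\det(\mI-z\Hm)$, express the $(\vb,\ub)$ entry of every power of $\Hm$ through
the overlaps, and sum the resulting series.

The first half is already about as short as our proof of \eqref{eq:gf}, so the
saving is in the second. Reusing Lemma~\ref{lem:key} removes the perturbation
formula, the inverse, the matrix powers and the second overlap calculation.
What remains is \eqref{eq:kernel}, which rests on the familiar fact that a
shift register forgets one bit per step.

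\item The dominant zero of $h_\kb$ is usually handled by Rouch\'e's theorem
\cite[Ch.~IV]{FS} or by Perron--Frobenius theory. The latter needs care with
connectivity. The proof of \cite[Proposition~3]{LLC} asserts that $G_\kb$ is
strongly connected whenever $L\ge3$. For $\kb=0\ldots01$, however, the only
edge out of the all-zero vertex is its loop; see also
\cite[Proposition~3.5]{CMRW}. In Proposition~\ref{prop:growth}, division by
$1-z$ produces nonnegative coefficients $\alpha_n$. The standard aperiodicity
argument of renewal theory then applies, and connectivity plays no role.
\end{enumerate}

\section{Conclusion}\label{sec:5}

For every binary UW of length at least two, both parts of the enumeration
theorem of Liu, Lu and Chen follow from the single identity \eqref{eq:key}. The
same identity counts the codewords. Their two theorems on growth rates then
require only elementary properties of the polynomial $h_\kb$.

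\begin{thebibliography}{99}

\bibitem{ACT} N.~Agarwal, H.~Cheriyath and S.~N.~Tikekar, ``On escape rate for
subshift with Markov measure,'' arXiv:2401.05118, 2024.

\bibitem{CMRW} N.~Chandgotia, B.~Marcus, J.~Richey and C.~Wu, ``Shifts of
finite type obtained by forbidding a single pattern,'' arXiv:2409.09024, 2024.

\bibitem{CA} H.~Cheriyath and N.~Agarwal, ``On the Perron root and eigenvectors
associated with a subshift of finite type,'' arXiv:2005.03282, 2020.

\bibitem{CKD} G.~Cristadoro, G.~Knight and M.~Degli Esposti, ``Follow the
fugitive: an application of the method of images to open dynamical systems,''
arXiv:1212.0673, 2012.

\bibitem{Eri} K.~Eriksson, ``Autocorrelation and the enumeration of strings
avoiding a fixed string,'' \emph{Combin.\ Probab.\ Comput.}, vol.~6,
pp.~45--48, 1997.

\bibitem{FS} P.~Flajolet and R.~Sedgewick, \emph{Analytic Combinatorics},
Cambridge University Press, 2009.

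\bibitem{GL} H.~U.~Gerber and S.-Y.~R.~Li, ``The occurrence of sequence
patterns in repeated experiments and hitting times in a Markov chain,''
\emph{Stochastic Process.\ Appl.}, vol.~11, pp.~101--108, 1981.

\bibitem{Gil} E.~N.~Gilbert, ``Synchronization of binary messages,''
\emph{IRE Trans.\ Inf.\ Theory}, vol.~6, pp.~470--477, 1960.

\bibitem{GJ} I.~P.~Goulden and D.~M.~Jackson, ``An inversion theorem for
cluster decompositions of sequences with distinguished subsequences,''
\emph{J.\ London Math.\ Soc.}, vol.~20, pp.~567--576, 1979.

\bibitem{GO78} L.~J.~Guibas and A.~M.~Odlyzko, ``Maximal prefix-synchronized
codes,'' \emph{SIAM J.\ Appl.\ Math.}, vol.~35, pp.~401--418, 1978.

\bibitem{GO81} L.~J.~Guibas and A.~M.~Odlyzko, ``String overlaps, pattern
matching, and nontransitive games,'' \emph{J.\ Combin.\ Theory Ser.~A},
vol.~30, pp.~183--208, 1981.

\bibitem{Li} S.-Y.~R.~Li, ``A martingale approach to the study of occurrence of
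sequence patterns in repeated experiments,'' \emph{Ann.\ Probab.}, vol.~8,
pp.~1171--1176, 1980.

\bibitem{Lind} D.~A.~Lind, ``Perturbations of shifts of finite type,''
\emph{SIAM J.\ Discrete Math.}, vol.~2, no.~3, pp.~350--365, 1989.

\bibitem{LLC} C.-F.~Liu, H.-F.~Lu and P.-N.~Chen, ``Analysis and practice of
uniquely decodable one-to-one code,'' arXiv:1508.07563, 2015.

\bibitem{Ram} N.~Ramsey, ``Perturbing subshifts of finite type: two words,''
arXiv:1902.03352, 2019.

\bibitem{Sol} A.~D.~Solov'ev, ``A combinatorial identity and its application to
the problem concerning the first occurrence of a rare event,''
\emph{Theory Probab.\ Appl.}, vol.~11, pp.~276--282, 1966.

\bibitem{Zaj} K.~Zajkowski, ``A note on the gambling team method,''
arXiv:1310.4316, 2013.

\end{thebibliography}
\end{document}
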